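\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{invariant}[theorem]{Invariant}

\newcommand{\proc}[1]{\textnormal{\texttt{#1}}}
\newcommand{\sort}{\proc{sort}}
\newcommand{\refresh}{\proc{refresh}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Parallel Streaming Triangle Counting\\ with One Table and One Update Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neighborhood sampling estimates the number of triangles in a simple graph whose edges arrive as an insertion-only stream. Tangwongsan, Pavan, and Tirthapura showed that $r$ independent estimators can absorb a batch of $s$ edges with $O(\sort(r)+\sort(s))$ cache complexity and $O(\log^2(r+s))$ depth. Their setting is the parallel cache-oblivious model with a tall cache and unit-cost random integers. We give a simpler proof of this theorem, with the same bounds and the same distribution of estimators. We list each edge of the batch under all four subsets of its endpoints and sort the list. An estimator is then updated by applying one reservoir-sampling rule to four intervals of this table. The only outside results used are the standard bounds for parallel sorting, prefix sums, and maps.
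\end{abstract}

\section{Introduction}

Triangle counts are a basic statistic of large networks, and such networks are often seen only as a stream of edges. Neighborhood sampling~\cite{PTTW13} estimates the count in a single pass. One estimator holds a random edge, a random later edge adjacent to it, and a still later edge that closes the two into a triangle, if there is one. An accurate answer needs many independent estimators, and showing each of $s$ new edges to each of $r$ estimators takes $rs$ work. The main theorem of Tangwongsan, Pavan, and Tirthapura~\cite[Theorem~4.1]{TPT13} says that the whole update can be done in parallel at the cost of sorting.

\medskip\noindent\textbf{The Original Argument:}
The proof in~\cite{TPT13} has a separate procedure, working on a separate array, for each of the three edges of an estimator. Most of the effort goes into the second edge. The authors define a rank for ordered pairs of vertices and compute it by a segmented scan. They then translate ranks into a numbering of the neighborhood of an edge, and use two kinds of multisearch to move between edges and ranks.

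\subsection{Contributions}

We reprove the theorem in full (Theorem~\ref{thm:main}), in the same model, from the observation that all three edges are found by asking the same question:
\begin{quote}
\emph{Which edges of the batch contain the vertex set $K$ and arrive after time $t$?}
\end{quote}
For the first edge, $K$ is empty. For the second, $K$ is one endpoint of the first edge, and then the other. For the third, $K$ is the pair of loose ends of the first two. An edge has only four subsets, so a sorted table of $4s$ records holds the answer to every such question as an interval. The size of an interval is a difference of indices, and a sample from it is a random offset.

Thus one rule replaces the three procedures, and the ranks, the segmented scan, and the numbering of neighborhoods are no longer needed. The proof rests on two short lemmas, one for the cost of reading the table and one for the correctness of the rule.

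\subsection{Related Work}

The estimator and its accuracy analysis are due to Pavan, Tangwongsan, Tirthapura, and Wu~\cite{PTTW13}, who also gave a sequential bulk update. The closest work is~\cite{TPT13}, which contains the only earlier proof of the theorem that we know of. We keep its invariant, its use of reservoir sampling on whole batches, and its idea of serving all estimators by batched searches in sorted copies of the batch. Up to order, the one-vertex part of our table is its sorted array of arcs, and the two-vertex part is its array for closing edges.

The other ingredients are classical. Reservoir sampling is attributed to Waterman; see Vitter~\cite{Vit85}. Sampling a range of a sorted array by a random index is the easy, static case of independent range sampling~\cite{HQT14}. Replacing a round of random accesses by sorting and scanning is a standard external-memory technique~\cite{CGG95}. Viewing the estimator as a chain of uniform choices, with a count at each level, goes back to Knuth's estimator for the size of a search tree~\cite{Knu75}. What we add is the reduction of the entire update to one operation on one table, and the resulting proof.

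\section{Preliminaries and Notation}

A \textbf{stream} is a sequence of distinct edges, fixed independently of the algorithm's random choices. An edge is a set of two vertices, and vertices are totally ordered. We write $e>f$ if $e$ arrives after $f$. The symbol $\bot$ means ``no edge,'' and $\sd$ is symmetric difference. If two distinct edges $f_1,f_2$ share a vertex, then $f_1\sd f_2$ is the pair that would close them into a triangle.

\medskip\noindent\textbf{Parallel Cost Model.}
As in~\cite{TPT13}, we use the parallel cache-oblivious (PCO) model~\cite{BFGS11}, with cache size $M$, line size $B$, and a tall cache ($M=\Omega(B^2)$, $M\ge 2B$). Vertices and counters take $O(1)$ words, and drawing a uniform integer from a given range takes constant time. All we use about the model is Fact~\ref{fact:prim} below, and that work, depth, and cache complexity add over consecutive calls. With the usual convention that sorting costs at least as much as reading the input, let
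\[
\sort(N)=\lceil N/B\rceil\cdot\max\{1,\ \log_{M/B}(1+N/B)\}.
\]
This function is nondecreasing and satisfies $\sort(cN)=O(\sort(N))$ for constant $c$. Hence $\sort(c(r+s))=O(\sort(r)+\sort(s))$.

\section{Technical Background}

\subsection{Neighborhood Sampling}

An \textbf{estimator} has three levels. Level $j$ stores an edge $f_j$ (or $\bot$) and a counter $n_j$. Let $X$ be a system of edge sets $X_1$, $X_2(f_1)$, $X_3(f_1,f_2)$, in which a set is empty whenever one of its arguments is $\bot$. We omit the arguments when they are clear. An estimator is \textbf{drawn from $X$} if, for $j=1,2,3$, conditioned on $f_1,\dots,f_{j-1}$,
\[
f_j \text{ is uniform in } X_j \ \ (f_j=\bot \text{ if } X_j=\emptyset),
\qquad\text{and}\qquad n_j=|X_j|.
\]

\begin{invariant}[\cite{PTTW13,TPT13}]\label{inv}
An estimator satisfies the \textbf{neighborhood sampling invariant (NBSI)} for a stream with edge set $E$ if it is drawn from the system
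\begin{align*}
C_1&=E,\\
C_2(f_1)&=\{e\in E: e>f_1,\ e\cap f_1\neq\emptyset\},\\
C_3(f_1,f_2)&=\{e\in E: e>f_2,\ e\supseteq f_1\sd f_2\}.
\end{align*}
\end{invariant}

For $f_2\in C_2(f_1)$, the set $C_3$ is empty or consists of the closing edge. So this is Invariant~3.1 of~\cite{TPT13}, whose counter $\chi$ is our $n_2$. The other two counters add no information: $n_1=|E|$, and $n_3\in\{0,1\}$ records whether $f_3\ne\bot$. For the empty stream, every level is $(\bot,0)$.

The invariant is useful because $n_1n_2n_3$ is an unbiased estimate of the number of triangles~\cite{PTTW13}. Indeed, a triangle with edges $g_1<g_2<g_3$ is held with probability $1/(|E|\,|C_2(g_1)|)$, and the product is then the reciprocal of this probability. If no triangle is held, the product is $0$.

\subsection{Parallel Primitives}

We use three operations on arrays of constant-size records. A \sort{} orders an array by key. A \proc{scan} computes all prefix sums under an associative constant-time operation. A \proc{map} does constant work at each position of a constant number of arrays; this includes copying arrays and labeling records with their indices.

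\begin{fact}[\cite{BGS10,BFGS11}]\label{fact:prim}
In the PCO model with a tall cache, on $N\ge2$ records, each of \sort, \proc{scan}, and \proc{map} can be performed with $O(\sort(N))$ cache complexity, $O(N\log N)$ work, and $O(\log^2N)$ depth.
\end{fact}

A \textbf{lookup} takes an array of records with distinct keys and an array of query keys. For each query, in the original order, it returns the record with the largest key not exceeding the query, or \proc{null} if there is none. The following reduction is standard.

\begin{lemma}\label{lem:lookup}
A lookup takes two sorts, one scan, and $O(1)$ maps, on arrays no longer than the two inputs together.
\end{lemma}

\begin{proof}
Number the queries. Sort the records and queries together by key, putting records first in a tie. Scan with the operation ``keep the record with the larger key,'' where each query contributes the identity \proc{null}. The prefix sum at a query is its answer. Attach it to the query, and sort by query number with the records placed last.
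\end{proof}

\section{Parallel Streaming Algorithm}

This section proves Theorem~4.1 of~\cite{TPT13}, which we state with its input and output spelled out.

\begin{theorem}\label{thm:main}
Let a stream of $m\ge0$ edges be extended by a batch of $s\ge1$ new edges. There is a parallel algorithm \proc{bulkUpdateAll} that takes the batch and $r\ge1$ independent estimators satisfying NBSI for the old stream, and returns $r$ independent estimators satisfying NBSI for the extended stream. In the PCO model with a tall cache, every run has $O(\sort(r)+\sort(s))$ cache complexity, $O(\log^2(r+s))$ depth, and $O((r+s)\log(r+s))$ work.
\end{theorem}

\subsection{Algorithm Overview}

Let $E$ be the set of old edges and $W=\langle w_1,\dots,w_s\rangle$ the batch. Each stored edge carries a time: $t(w_i)=i$, and $t(e)=0$ for $e\in E$. Thus a batch edge $w$ arrives after an edge $f$, old or new, exactly when $t(w)>t(f)$. For a vertex set $K$ and $0\le t\le s$, put
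\[
W(K,t)=\{w\in W: w\supseteq K,\ t(w)>t\}.
\]

\noindent\textbf{The table.}
For every $w\in W$ and every $K\subseteq w$, create a record with key $(K,t(w))$ and value $w$. Sort the records into an array $A[1..4s]$, first by $K$ and then by time. Sets are compared by size and then lexicographically. Let $\pos(K,t)$ be the index of the last record whose key is at most $(K,t)$, or $0$ if there is none. The keys greater than $(K,t)$ and at most $(K,s)$ are those with set $K$ and time greater than $t$. Therefore
\begin{equation}\label{eq:interval}
A[\pos(K,t)+1\,..\,\pos(K,s)] \text{ lists each edge of } W(K,t) \text{ once, and nothing else.}
\end{equation}

\noindent\textbf{The rule.}
The procedure $\refresh(j,K,t)$ offers this interval to level $j$ of an estimator:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Set $\ell\gets\pos(K,t)$ and $h\gets\pos(K,s)$. If $\ell=h$, stop.
\item Add $h-\ell$ to $n_j$, and draw a fresh uniform $x\in\{1,\dots,n_j\}$.
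\item If $\ell+x\le h$, set $f_j$ to the edge in $A[\ell+x]$ and reset all levels after $j$ to $(\bot,0)$.
\end{enumerate}

\noindent\textbf{The update.}
The algorithm \proc{bulkUpdateAll} builds $A$. Each estimator then makes four calls in order, reading the arguments from its current state:
\[
\begin{array}{ll}
\refresh(1,\ \emptyset,\ 0); &\\
\refresh(2,\ \{u\},\ t(f_1)), & \text{where } f_1=\{u,v\} \text{ and } u<v;\\
\refresh(2,\ \{v\},\ t(f_1)); &\\
\refresh(3,\ f_1\sd f_2,\ t(f_2)), & \text{skipped if } f_2=\bot.
\end{array}
\]
The first call leaves $f_1\ne\bot$, because $s\ge1$. This is the whole algorithm. Figure~\ref{fig:ex} gives an example.

\begin{figure}[t]
\centering
\begin{tabular}{r ccc cccccc ccc}
\toprule
index &1&2&3&4&5&6&7&8&9&10&11&12\\
\midrule
$K$ &$\emptyset$&$\emptyset$&$\emptyset$&$a$&$b$&$b$&$c$&$c$&$d$&$ac$&$bc$&$bd$\\
time &1&2&3&2&1&3&1&2&3&2&1&3\\
edge &$bc$&$ac$&$bd$&$ac$&$bc$&$bd$&$bc$&$ac$&$bd$&$ac$&$bc$&$bd$\\
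\bottomrule
\end{tabular}
\caption{The table for the batch $\langle bc,ac,bd\rangle$. An estimator that keeps the old edge $f_1=ab$ is offered $A[4..4]$ and then $A[5..6]$ at level 2. If it ends with $f_2=bc$, the last call offers $A[10..10]$, which closes the triangle. If it ends with $f_2=ac$, the last interval is empty, since $bc$ arrived earlier.}
\label{fig:ex}
\end{figure}

\subsection{Maintaining the Invariant}

One call enlarges the set from which one level is drawn.

\begin{lemma}\label{lem:refresh}
Let an estimator be drawn from $X$, and let $Y=W(K,t)$, where $K$ and $t$ are determined by $f_1,\dots,f_{j-1}$. Suppose that, for all values of these edges,
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $Y$ is disjoint from $X_j$; and
\item[(b)] if $j<3$, then $X_{j+1}(f_1,\dots,f_{j-1},y)=\emptyset$ for every $y\in Y$.
\end{enumerate}
Then after $\refresh(j,K,t)$, the estimator is drawn from $X$ with $X_j$ replaced by $X_j\cup Y$.
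\end{lemma}

\begin{proof}
The levels before $j$ do not change, so condition on them. Let $p=|X_j|$ and $q=|Y|$. If $q=0$, nothing happens. Otherwise, by \eqref{eq:interval} and (a), the new counter is $p+q=|X_j\cup Y|$.

Each edge of $Y$ becomes $f_j$ with probability $1/(p+q)$. In that case the later levels are $(\bot,0)$, which is what (b) requires of them.

With the remaining probability $p/(p+q)$, all three edges and the later counters are kept. This event is independent of their values. So each edge of $X_j$ ends up as $f_j$ with probability $\frac1p\cdot\frac{p}{p+q}=\frac1{p+q}$, and given that edge, the later levels have the same distribution as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: correctness]
Let $C_1,C_2,C_3$ be the sets of Invariant~\ref{inv} for the \emph{extended} stream. The hypothesis on the input says that each estimator is drawn from $X_j=C_j\cap E$, for $j=1,2,3$. The edges still missing from these sets are
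\begin{align*}
C_1\cap W&=W(\emptyset,0),\\
C_2(f_1)\cap W&=W(\{u\},t(f_1))\ \cup\ W(\{v\},t(f_1)),\\
C_3(f_1,f_2)\cap W&=W(f_1\sd f_2,\ t(f_2)),
\end{align*}
with nothing missing at level 3 if $f_2=\bot$. These are exactly the sets offered by the four calls.

Apply Lemma~\ref{lem:refresh} to each call in turn, with $Y=\emptyset$ for a skipped call. Condition (a) holds because $W$ is disjoint from $E$ and the two sets offered at level 2 are disjoint: the only edge containing both $u$ and $v$ is $f_1$, which does not arrive after itself. Condition (b) holds because, during a call at level $j$, we still have $X_{j+1}=C_{j+1}\cap E$, and no old edge arrives after a new one. After the four calls, $X_j=C_j$ for every $j$, which is NBSI for the extended stream.

Each output estimator is a function of the fixed batch, its own input state, and its own fresh random numbers. Hence the outputs are independent.
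\end{proof}

\subsection{Cost Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}: cost]
Build $A$ with a map and a sort, and label its records with their indices. Run the $r$ estimators in lockstep. A call to \refresh{} reads $A$ at most three times, to obtain $\ell$, $h$, and $A[\ell+x]$. For all estimators together, each read is one lookup with $r$ queries. The first two lookups use the keys $(K,t)$, and the third uses the indices as keys. An estimator with nothing to read submits a dummy query. All remaining steps are maps over the estimators.

By Lemma~\ref{lem:lookup}, the algorithm consists of a constant number of sorts, scans, and maps on at most $r+4s$ records each. Fact~\ref{fact:prim} now gives cache complexity $O(\sort(r+4s))=O(\sort(r)+\sort(s))$, depth $O(\log^2(r+s))$, and work $O((r+s)\log(r+s))$.
\end{proof}

\section{Evaluation}

Our claim concerns the proof, so Table~\ref{tbl:cmp} compares what the two arguments need. We have run no experiments. As written, the algorithm makes twelve lookups per batch, and we do not claim that its constant factors match those of the implementation in~\cite{TPT13}.

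\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.21\textwidth} p{0.43\textwidth} p{0.26\textwidth}}
\toprule
 & Proof in~\cite{TPT13} & This proof\\
\midrule
Update procedures & three & one\\
Arrays searched & the batch, ranked arcs, and sorted edges & one table\\
Counting candidates & two-case rank function and segmented scan (Definition~4.2, Lemma~4.3, Appendix~B) & $h-\ell$\\
Choosing a candidate & numbering by ranks across both endpoints (Observation~4.4 and what follows it) & $A[\ell+x]$\\
Imported tools & \sort, \proc{scan}, elementwise operations, \proc{merge}, \proc{extract}, and multisearch (Lemma~3.5) & \sort, \proc{scan}, \proc{map}\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs. Numbered items refer to the arXiv version of~\cite{TPT13}.}
\label{tbl:cmp}
\end{table}

\section{Conclusion}

Once a batch is sorted by subsets of endpoints, the three levels of neighborhood sampling become the same reservoir step on an interval. The sorting bound follows because each estimator reads the table only a constant number of times. It would be worth testing whether a tuned version of this rule is competitive in practice.

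\end{document}
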